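\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage{bm}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{{|\!|\!|#1|\!|\!|}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bbtheta}{\bar{\bm{\theta}}}
\newcommand{\ttheta}{\widetilde{\bm{\theta}}}
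\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bone}{\bm{1}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\vd}{\bm{d}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mF}{\bm{F}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mPi}{\bm{\Pi}}
\newcommand{\opI}{\mathsf{I}}
\newcommand{\opS}{\mathsf{S}}
\newcommand{\opR}{\mathsf{R}}
\newcommand{\tnablaV}{\widetilde{\nabla V}}

\begin{document}

\title{A Short Convergence Proof for Decentralized Natural Policy Gradient with Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the convergence theorem of Chen, Feng, Gao and Wei for the Momentum-based Decentralized Natural Policy Gradient method (MDNPG), which yields an $\calO(n^{-1}\epsilon^{-3})$ sample complexity for $n$ collaborating agents. The existing proof solves a coupled system of recursive inequalities for the consensus, tracking and estimation errors. We give a short, self-contained proof in which no such system arises. The error of the gradient tracker is written exactly as a sum of four terms, and these are estimated by smoothness and geometric series. The step size condition is used once, in the last step. The original theorem follows with all of its constants. In fact, the argument allows larger step sizes and reduces the dependence on the condition number of the Fisher information matrix from quadratic to linear.
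\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent interacts with a Markov decision process (MDP) and looks for a policy with a large expected return. Policy gradient methods \cite{williams} parameterize the policy and run stochastic gradient ascent on the return. The natural policy gradient method \cite{kakade} preconditions the ascent direction by the inverse of the Fisher information matrix (FIM).

Chen, Feng, Gao and Wei \cite{chen} carried the natural gradient to a network of agents that has no central coordinator. Their method, MDNPG, also uses gradient tracking and momentum-based variance reduction. Their main result \cite[Theorem 2.4]{chen} bounds the expected squared gradient at the output and exhibits a linear speedup in the number of agents.\footnote{All statements and numbers quoted from \cite{chen} refer to the arXiv version of September 2022.} The purpose of this paper is to give a simpler proof of that theorem.

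\subsection{Collaborative multi-agent reinforcement learning}

Each agent $i\in\{1,\dots,n\}$ has an MDP with finitely many states and actions, initial distribution $P_i^0$, transition model $P_i$, and a reward function $r_i$ with values in $[-1,1]$. Fix a horizon $H$ and a discount factor $\gamma\in[0,1)$. Under a policy $\pi_{\btheta}$ with $\btheta\in\R^d$, the probability and the return of a trajectory $\tau=(s^0,a^0,\dots,s^{H-1},a^{H-1},s^H)$ are
\begin{align*}
p_i(\tau|\btheta)=P_i^0(s^0)\prod_{h=0}^{H-1}\pi_{\btheta}(a^h|s^h)P_i(s^{h+1}|s^h,a^h),
\qquad
R_i(\tau)=\sum_{h=0}^{H-1}\gamma^h r_i(s^h,a^h,s^{h+1}).
\end{align*}
The common task of the agents is
\begin{align*}
\max_{\btheta\in\R^d}\Big\{V(\btheta):=\frac1n\sum_{i=1}^nV_i(\btheta)\Big\},
\qquad V_i(\btheta):=\E_{\tau\sim p_i(\cdot|\btheta)}\{R_i(\tau)\}.
\end{align*}
Both settings of \cite{chen}, a shared environment with private rewards and multi-task RL, have this form.

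\subsection{Decentralized optimization setup}

Agent $i$ stores its own parameter $\btheta_i\in\R^d$ and exchanges vectors with its neighbors in a connected graph. One round of communication is multiplication by a nonnegative matrix $\mW=[W_{ij}]\in\R^{n\times n}$, where $W_{ij}=0$ for distinct agents that are not neighbors. We write
\begin{align*}
\mPi=\frac1n\bone_n\bone_n^\tran,\qquad \mQ=\mW-\mPi,\qquad \rho=\norm{\mQ}.
\end{align*}

\subsection{Main contributions and outline of this paper}

This paper makes two contributions.
\begin{itemize}
\item We give a short proof of the main theorem of \cite{chen}, restated below as Theorem~\ref{thm: original}. The original analysis derives recursive inequalities for the consensus and tracking errors, imports two bounds on the estimation error from \cite{jiang}, and eliminates the four errors under successive conditions on the step size. Here this whole system is replaced by the single identity \eqref{eq: identity}. None of our lemmas restricts the step size, and all of them are proved from the assumptions.
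\item The same proof gives a stronger statement, Theorem~\ref{thm: main}. The condition number $\kappa_F$ of the FIM disappears from the step size condition, and it enters the bound as $\kappa_F$ rather than $\kappa_F^2$. The dependence on $1-\rho$ improves as well.
\end{itemize}

Section~\ref{sec: results} recalls the algorithm, states the results and discusses earlier work. Section~\ref{sec: main proof} derives the results from a few lemmas, which are proved in Section~\ref{sec: proofs}. Section~\ref{sec: conclusions} concludes.

We use $\norm{\cdot}$ for the Euclidean norm and the spectral norm. Local vectors $\vx_1,\dots,\vx_n\in\R^d$ are stacked into $\vx\in\R^{nd}$, on which an $n\times n$ matrix $\mA$ acts as $\mA\otimes\mI_d$. Their average is $\bar{\vx}$, and $\vx_\perp=\vx-\mPi\vx$. For $\btheta\in\R^{nd}$, the vector $\tnablaV(\btheta)$ has blocks $\nabla V_i(\btheta_i)$.

\section{MDNPG and convergence results}\label{sec: results}

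MDNPG is built from the REINFORCE estimator with a constant baseline $b_i$, the importance weight, and the FIM:
\begin{gather*}
\vg_i(\tau|\btheta)=\big(R_i(\tau)-b_i\big)\sum_{h=0}^{H-1}\nabla\log\pi_{\btheta}(a^h|s^h),
\qquad
\omega(\tau|\ttheta,\btheta)=\prod_{h=0}^{H-1}\frac{\pi_{\ttheta}(a^h|s^h)}{\pi_{\btheta}(a^h|s^h)},\\
\mF_i(\btheta)=\E_{\tau\sim p_i(\cdot|\btheta)}\Big\{\frac1H\sum_{h=0}^{H-1}\nabla\log\pi_{\btheta}(a^h|s^h)\,\nabla\log\pi_{\btheta}(a^h|s^h)^\tran\Big\}.
\end{gather*}
The method is given in Algorithm~\ref{alg: mdnpg}. We spell out two conventions on which the analysis in \cite{chen} also relies. The parameter update is performed at $t=0$ too. Given the past, the trajectories drawn in one iteration are independent; this is where the speedup in $n$ comes from.

\begin{algorithm}[ht!]
\caption{MDNPG \cite{chen}}\label{alg: mdnpg}
\begin{algorithmic}
\State Input: integers $T,B\ge1$, step size $\eta$, momentum parameter $\beta$, initial point $\bbtheta^0\in\R^d$.
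\State Initialization: $\btheta_i^0=\bbtheta^0$ and $\vy_i^0=\vv_i^{-1}=\bzero$ for all $i$.
\For{$t=0,1,\dots,T$}
\State If $t=0$, agent $i$ lets $\vv_i^0$ be the mean of $\vg_i(\tau|\btheta_i^0)$ over $B$ trajectories drawn from $p_i(\cdot|\btheta_i^0)$.
\State If $t\ge1$, agent $i$ draws $\tau_i^t\sim p_i(\cdot|\btheta_i^t)$ and sets
\begin{align*}
\vg_i^t=\vg_i(\tau_i^t|\btheta_i^t),\quad
\vh_i^t=\vg_i^t-\omega(\tau_i^t|\btheta_i^{t-1},\btheta_i^t)\,\vg_i(\tau_i^t|\btheta_i^{t-1}),\quad
\vv_i^t=\beta\vg_i^t+(1-\beta)(\vv_i^{t-1}+\vh_i^t).
\end{align*}
\State Gradient tracking: $\vy^{t+1}=\mW(\vy^t+\vv^t-\vv^{t-1})$.
\State Parameter update: $\btheta^{t+1}=\mW(\btheta^t+\eta\mH^t\vy^{t+1})$, where $\mH^t=\diag\big(\mF_1(\btheta_1^t),\dots,\mF_n(\btheta_n^t)\big)^{-1}$.
\EndFor
\State Output: $\btheta_{\out}=\btheta_i^t$, with $(i,t)$ drawn uniformly from $\{1,\dots,n\}\times\{0,\dots,T\}$.
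\end{algorithmic}
\end{algorithm}

\subsection{Three pillars of the proof}

\paragraph{Pillar I: One unknown.} Every error is compared with a single number $D$, the mean square size of the local directions $\mH^t\vy^{t+1}$ over the whole run. The consensus error is bounded by $D$ directly. It is therefore not coupled to the tracking error, and the preconditioners of different agents never have to be compared.

\paragraph{Pillar II: Polarization.} The polarization identity in the metric $\mH^t$ shows that the ascent of $V$ controls both the squared gradients and $D^2$, up to the squared error of the tracker.

\paragraph{Pillar III: Linearity.} Tracking and momentum are linear recursions with constant coefficients, so they can be solved exactly. Their solution operators commute. We may thus let either one act on the sampling noise first, while the noise is still a martingale difference sequence.

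\subsection{Theoretical result}

The assumptions are those of \cite{chen}. They are required for all agents $i$ and all $\btheta,\ttheta\in\R^d$, with $\tau\sim p_i(\cdot|\btheta)$.

\begin{assumption}\label{as: network}
$\mW$ is doubly stochastic and $\rho<1$.
\end{assumption}

\begin{assumption}\label{as: policy}
$\norm{\nabla\log\pi_{\btheta}(a|s)}^2\le G$ and $\norm{\nabla^2\log\pi_{\btheta}(a|s)}\le M$ for every state $s$ and action $a$.
\end{assumption}

\begin{assumption}\label{as: weight}
$\Var(\omega(\tau|\ttheta,\btheta))\le W_\omega$.
\end{assumption}

\begin{assumption}\label{as: variance}
$\E\norm{\vg_i(\tau|\btheta)-\nabla V_i(\btheta)}^2\le\nu_i^2$. We set $\bar\nu^2=\frac1n\sum_{i=1}^n\nu_i^2$.
\end{assumption}

\begin{assumption}\label{as: fisher}
$\mF_i(\btheta)\succeq\mu_F\mI_d$, where $\mu_F>0$.
\end{assumption}

The gap $\Delta=\sup_{\btheta}V(\btheta)-V(\bbtheta^0)$ is finite because $|R_i|\le1/(1-\gamma)$. Each $\mF_i$ is an average of matrices of norm at most $G$, so
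\begin{align}\label{eq: spectrum}
G^{-1}\mI\preceq\mH^t\preceq\mu_F^{-1}\mI,\qquad \kappa_F:=G/\mu_F\ge1.
\end{align}
With $b=\max_i|b_i|$, the remaining constants of \cite{chen} are
\begin{gather*}
L=\frac{H(M+HG)}{1-\gamma},\qquad L_g=\frac{HM(1+b)}{1-\gamma},\qquad C_g=\frac{H\sqrt G(1+b)}{1-\gamma},\\
C_\omega^2=H(2HG+M)(W_\omega+1),\qquad \Phi^2=L_g^2+C_g^2C_\omega^2,
\end{gather*}
and we abbreviate $\Lambda=\sqrt{L^2+\Phi^2}$. Their role is explained by the following known facts \cite{xu,jiang}, which we reprove in Section~\ref{sec: regularity}.

\begin{lemma}\label{lem: regularity}
Under Assumptions \ref{as: policy} and \ref{as: weight}, each $\nabla V_i$, and hence $\nabla V$, is $L$-Lipschitz. Moreover, if $\tau\sim p_i(\cdot|\btheta)$ and $\vh=\vg_i(\tau|\btheta)-\omega(\tau|\ttheta,\btheta)\vg_i(\tau|\ttheta)$, then
\begin{align*}
\E\,\vg_i(\tau|\btheta)=\nabla V_i(\btheta),\qquad
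\E\,\vh=\nabla V_i(\btheta)-\nabla V_i(\ttheta),\qquad
\E\norm{\vh}^2\le2\Phi^2\norm{\btheta-\ttheta}^2.
\end{align*}
\end{lemma}

We can now state the convergence theorem in the form that the proof delivers.

\begin{theorem}\label{thm: main}
Let Assumptions \ref{as: network}--\ref{as: fisher} hold, let $0<\beta\le1$, and let
\begin{align}\label{eq: step}
0<\eta\le\frac{\mu_F(1-\rho)\,m}{12\Lambda},\qquad\text{where } m=\min\big\{1-\rho,\sqrt{n\beta}\big\}.
\end{align}
Then the output of Algorithm~\ref{alg: mdnpg} satisfies
\begin{align}\label{eq: main}
\E\norm{\nabla V(\btheta_{\out})}^2\le\frac{2G\Delta}{T\eta}
+12\kappa_F\bar\nu^2\Big(\frac1{n\beta}+\frac{\rho^2}{1-\rho^2}\Big)\Big(\frac1{TB}+\beta^2\Big)
+\frac{12\kappa_F\rho^2}{nT(1-\rho^2)}\norm{\tnablaV(\btheta^0)}^2.
\end{align}
\end{theorem}

The theorem of Chen et al.\ follows by comparing hypotheses and terms.

\begin{theorem}[Theorem 2.4 in \cite{chen}]\label{thm: original}
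Let Assumptions \ref{as: network}--\ref{as: fisher} hold. If
\begin{align*}
0<\eta<\frac{\mu_F(1-\rho^2)^3}{\kappa_F\sqrt{1632000(L^2+\Phi^2)}}
\qquad\text{and}\qquad
\frac{1632000(L^2+\Phi^2)\kappa_F^2\eta^2}{n\mu_F^2(1-\rho^2)^6}\le\beta<\frac1n,
\end{align*}
then
\begin{align}
\E\norm{\nabla V(\btheta_{\out})}^2
&\le\frac{8G^2\Delta}{T\eta\mu_F}+\frac{76\bar\nu^2\kappa_F^2}{nT\beta B}+\frac{152\beta\bar\nu^2\kappa_F^2}{n}
+\frac{44\rho^2\bar\nu^2\kappa_F^2}{TB(1-\rho^2)}+\frac{352\beta^2\bar\nu^2\kappa_F^2}{(1-\rho^2)^2}\notag\\
&\qquad+\frac{352\beta\bar\nu^2\kappa_F^2}{TB(1-\rho^2)^2}+\frac{704\bar\nu^2\kappa_F^2\beta^3}{(1-\rho^2)^2}
+\frac{44\rho^2\kappa_F^2}{nT(1-\rho^2)}\norm{\tnablaV(\btheta^0)}^2.\label{eq: original}
\end{align}
\end{theorem}

\begin{corollary}\label{cor: rate}
Let Assumptions \ref{as: network}--\ref{as: fisher} hold and let $T\ge n^2/(1-\rho)^3$. With
\begin{align*}
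\eta=\frac{\mu_F(1-\rho)n^{2/3}}{12\Lambda T^{1/3}},\qquad\beta=\frac{n^{1/3}}{T^{2/3}},\qquad B=\Big\lceil\frac{T^{1/3}}{n^{2/3}}\Big\rceil,
\end{align*}
one has
\begin{align*}
\E\norm{\nabla V(\btheta_{\out})}^2\le\frac{\kappa_F}{(nT)^{2/3}}\Big(\frac{24\Lambda\Delta}{1-\rho}+30\bar\nu^2\Big)+\frac{12\kappa_F\rho^2}{nT(1-\rho^2)}\norm{\tnablaV(\btheta^0)}^2.
\end{align*}
\end{corollary}

\begin{remark}
For small $\epsilon$, Corollary~\ref{cor: rate} gives $\E\norm{\nabla V(\btheta_{\out})}^2\le\epsilon^2$ with $T+B=\calO(n^{-1}\epsilon^{-3})$ trajectories per agent, where the constant depends on $\rho$. The values of $\beta$ and $B$ are those of \cite[Corollary 2.5]{chen}, but the step size is different. For the step size chosen there, the lower bound on $\beta$ in Theorem~\ref{thm: original} fails by the factor $1632000(1-\rho^2)^{-6}$, and we make no claim about that choice.
\end{remark}

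\subsection{Related work}

We describe the closest analyses and the sources of the tools used here.

\paragraph{Single-agent methods.} The momentum estimator, and the fact that its error obeys a linear recursion driven by martingale differences, are due to Cutkosky and Orabona \cite{cutkosky} and Tran-Dinh et al.\ \cite{trandinh}. Huang et al.\ \cite{huang} adapted it to policy gradients by importance sampling. Retaining the squared step by polarization is standard in variance reduction; see for example \cite{li}. Sadiev et al.\ \cite{sadiev} extend this type of analysis to preconditioned finite-sum methods on one machine, with a linear dependence on the condition number.

\paragraph{Multi-agent policy gradient.} The only earlier proof of Theorem~\ref{thm: original} that we know of is the one in \cite{chen}. It builds on the analysis of MDPGT by Jiang et al.\ \cite{jiang} and that of GT-HSGD by Xin, Khan and Kar \cite{xinhybrid}. These two methods have no preconditioner, and their analyses also go through coupled error recursions. In that setting they obtain a leading term free of $\rho$, which Corollary~\ref{cor: rate} does not.

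\paragraph{Decentralized optimization.} The idea of Pillar~I, to bound the consensus error by the accumulated local steps and absorb these in the descent inequality, appears in the work of Xin, Das, Khan and Kar \cite{xinprox} on proximal gradient tracking. Comparing norms of entire sequences is the small gain viewpoint that Nedi\'c, Olshevsky and Shi \cite{nedic} applied to gradient tracking. Koloskova, Lin and Stich \cite{koloskova} sharpen the noise terms of gradient tracking by unrolling its recursion. For strongly convex problems, Alghunaim, Cai and Sayed \cite{alghunaim} write the disagreement as an exact convolution and use separate gains for general perturbations and for noise, as we do in Lemma~\ref{lem: series}. What we add is the identity \eqref{eq: identity}, which treats momentum and tracking together, and the observation that with it these tools suffice for agent-dependent preconditioners.

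\section{Proof of main results}\label{sec: main proof}

From now on Assumptions \ref{as: network}--\ref{as: fisher} hold, $\eta>0$ and $0<\beta\le1$. Let $\calF_t$ be generated by the trajectories of iterations $0,\dots,t$, with $\calF_{-1}$ trivial, so that $\btheta^t$ is $\calF_{t-1}$-measurable. All random variables take finitely many values, so all expectations are finite.

For a random sequence $\vx=(\vx^0,\dots,\vx^T)$ in $\R^{nd}$, define its norm and its shift by
\begin{align*}
\tn{\vx}^2=\frac1n\sum_{t=0}^T\E\norm{\vx^t}^2,\qquad \opS\vx=(\bzero,\vx^0,\dots,\vx^{T-1}).
\end{align*}
Then $\tn{\opS\vx}\le\tn{\vx}$ and $\opS^{T+1}=0$. A deterministic matrix or scalar $\mA$ acts on each term of a sequence and commutes with $\opS$. Linear recursions with coefficient $\mA$ are solved by
\begin{align*}
\opR_{\mA}=(\opI-\mA\opS)^{-1}=\sum_{k=0}^T\mA^k\opS^k.
\end{align*}
We call $\vx$ a \emph{martingale difference sequence} if each $\vx^t$ is $\calF_t$-measurable and $\E\{\vx^t|\calF_{t-1}\}=\bzero$ for $t\ge1$. The term $\vx^0$ need not be centered.

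\begin{lemma}\label{lem: series}
Let $\norm{\mA}\le\alpha<1$. Then
\begin{enumerate}[(a)]
\item $\tn{\opR_{\mA}\vx}\le\tn{\vx}/(1-\alpha)$;
\item $\tn{\opR_{\mA}\vx}\le\tn{\vx}/\sqrt{1-\alpha^2}$ if $\vx$ is a martingale difference sequence;
\item $\tn{(\opI-\opS)\opR_\alpha\vx}\le2\tn{\vx}$.
\end{enumerate}
\end{lemma}

The sequences of interest are the trackers, the directions, and the local and global gradients,
\begin{align*}
\vz^t=\vy^{t+1},\qquad \vd^t=\mH^t\vz^t,\qquad \vu_i^t=\nabla V_i(\btheta_i^t),\qquad \vw_i^t=\nabla V(\btheta_i^t),
\end{align*}
together with the increments $\bdelta^t=\btheta^t-\btheta^{t-1}$, where $\bdelta^0=\bzero$. The quantity to be bounded is
\begin{align}\label{eq: goal}
\E\norm{\nabla V(\btheta_{\out})}^2=\frac{\tn{\vw}^2}{T+1}.
\end{align}
Set
\begin{align*}
D=\tn{\vd},\qquad X=\frac{2\eta D}{1-\rho},\qquad q=\frac{\rho}{\sqrt{1-\rho^2}},\qquad
\sigma=\bar\nu\sqrt{\frac1B+T\beta^2},\qquad \zeta=\frac{\norm{\tnablaV(\btheta^0)}}{\sqrt n}.
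\end{align*}
Since $2\rho\sqrt{1-\rho^2}\le1$, we have $2q\le1/(1-\rho^2)\le1/m$, with $m$ as in \eqref{eq: step}. The next three lemmas are the three pillars.

\begin{lemma}\label{lem: movement}
$\tn{\bdelta}\le2\tn{\btheta_\perp}+\eta D\le X$.
\end{lemma}

\begin{lemma}\label{lem: ascent}
$\displaystyle\frac1G\tn{\vw}^2+\mu_FD^2\le\frac{2\Delta}{\eta}+\frac1{\mu_F}\tn{\vz-\vw}^2+LXD$.
\end{lemma}

\begin{lemma}\label{lem: error}
$\displaystyle\tn{\vz-\vw}\le N+\frac{3\Lambda X}{m}$, where $\displaystyle N=q\zeta+\frac{\sigma}{\sqrt{n\beta}}+2q\sigma$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm: main}}

Condition \eqref{eq: step} gives $LX\le3\Lambda X/m\le\mu_FD/2$. By Lemma~\ref{lem: error}, $\tn{\vz-\vw}^2\le2N^2+\mu_F^2D^2/2$, so Lemma~\ref{lem: ascent} yields
\begin{align*}
\frac1G\tn{\vw}^2+\mu_FD^2\le\frac{2\Delta}{\eta}+\frac{2N^2}{\mu_F}+\frac{\mu_FD^2}{2}+\frac{\mu_FD^2}{2}.
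\end{align*}
The terms in $D$ cancel. Applying the Cauchy--Schwarz inequality to $N$ with the weights $(1,1,2)$, we obtain
\begin{align*}
\tn{\vw}^2\le\frac{2G\Delta}{\eta}+12\kappa_F\Big(q^2\zeta^2+\frac{\sigma^2}{n\beta}+q^2\sigma^2\Big).
\end{align*}
The right-hand side is $T$ times that of \eqref{eq: main}, and \eqref{eq: goal} finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm: original}}

The hypotheses give $0<n\beta<1$, hence $(1-\rho)\sqrt{n\beta}\le m$. Solve the lower bound on $\beta$ for $\eta$, and use $\kappa_F\ge1$, $(1-\rho^2)^3\le4(1-\rho)^2$ and $\sqrt{1632000}\ge48$:
\begin{align*}
\eta\le\frac{\mu_F(1-\rho^2)^3\sqrt{n\beta}}{\kappa_F\sqrt{1632000}\,\Lambda}\le\frac{\mu_F(1-\rho)^2\sqrt{n\beta}}{12\Lambda}\le\frac{\mu_F(1-\rho)m}{12\Lambda}.
\end{align*}
So Theorem~\ref{thm: main} applies. Multiplied out, the right-hand side of \eqref{eq: main} is
\begin{align*}
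\frac{2G\Delta}{T\eta}+\frac{12\bar\nu^2\kappa_F}{nT\beta B}+\frac{12\beta\bar\nu^2\kappa_F}{n}+\frac{12\rho^2\bar\nu^2\kappa_F}{TB(1-\rho^2)}+\frac{12\rho^2\beta^2\bar\nu^2\kappa_F}{1-\rho^2}+\frac{12\rho^2\kappa_F}{nT(1-\rho^2)}\norm{\tnablaV(\btheta^0)}^2.
\end{align*}
These six terms are bounded, in order, by the first five terms and the last term of \eqref{eq: original}.\qed

\subsection{Proof of Corollary \ref{cor: rate}}

The condition on $T$ means $\sqrt{n\beta}=n^{2/3}T^{-1/3}\le1-\rho$. Thus $\beta\le1$, $m=\sqrt{n\beta}$, and $\eta$ equals the upper limit in \eqref{eq: step}. We also have $1/(TB)\le\beta^2$ and $q^2\le1/(4m^2)=1/(4n\beta)$. The middle term of \eqref{eq: main} is therefore at most $30\kappa_F\bar\nu^2\beta/n=30\kappa_F\bar\nu^2(nT)^{-2/3}$. Substituting $\eta$ into the first term gives the claim.\qed

\section{Proofs}\label{sec: proofs}

Double stochasticity gives $\norm{\mW}\le1$ and $\mPi\mW=\mW\mPi=\mPi$, and so $(\mI-\mPi)\mW=\mQ=\mQ(\mI-\mPi)$. We use these facts without further mention.

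\subsection{Proof of Lemma \ref{lem: regularity}}\label{sec: regularity}

The support of $p_i(\cdot|\btheta)$ is finite and does not depend on $\btheta$. On it, the score $\bpsi=\nabla\log p_i(\tau|\btheta)=\sum_h\nabla\log\pi_{\btheta}(a^h|s^h)$ satisfies $\norm{\bpsi}\le H\sqrt G$ and $\norm{\nabla\bpsi}\le HM$. Differentiating finite sums with $\nabla p_i=p_i\bpsi$ gives
\begin{align*}
\E\,\bpsi=\bzero,\qquad\nabla V_i=\E\{R_i\bpsi\},\qquad\nabla^2V_i=\E\{R_i(\nabla\bpsi+\bpsi\bpsi^\tran)\}.
\end{align*}
As $|R_i|\le1/(1-\gamma)$, it follows that $\norm{\nabla^2V_i}\le L$, and that $\vg_i=(R_i-b_i)\bpsi$ is unbiased, bounded by $C_g$ and $L_g$-Lipschitz in $\btheta$. The formula for $\E\,\vh$ holds because $\omega(\tau|\ttheta,\btheta)=p_i(\tau|\ttheta)/p_i(\tau|\btheta)$.

For $\lambda\in[0,1]$ let $\omega_\lambda=\omega(\tau|\btheta+\lambda(\ttheta-\btheta),\btheta)$. Then $\omega_0=1$, $\E\,\omega_\lambda^2=1+\Var(\omega_\lambda)\le1+W_\omega$, and $|\partial_\lambda\omega_\lambda|\le H\sqrt G\norm{\ttheta-\btheta}\,\omega_\lambda$. Hence
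\begin{align*}
\E(\omega_1-1)^2\le\int_0^1\E(\partial_\lambda\omega_\lambda)^2\,d\lambda\le H^2G(1+W_\omega)\norm{\ttheta-\btheta}^2\le C_\omega^2\norm{\ttheta-\btheta}^2.
\end{align*}
Writing $\vh=\big(\vg_i(\tau|\btheta)-\vg_i(\tau|\ttheta)\big)+(1-\omega_1)\vg_i(\tau|\ttheta)$, we get $\E\norm{\vh}^2\le2(L_g^2+C_g^2C_\omega^2)\norm{\btheta-\ttheta}^2$.\qed

\subsection{Proof of Lemma \ref{lem: series}}

The $k$-th term of $\opR_{\mA}\vx=\sum_k\mA^k\opS^k\vx$ has norm at most $\alpha^k\tn{\vx}$, so (a) is the triangle inequality. For a martingale difference sequence these terms are orthogonal, because conditioning on $\calF_{t-k-1}$ gives $\E\ip{\mA^k\vx^{t-k}}{\mA^\ell\vx^{t-\ell}}=0$ for $k<\ell\le t$. Adding their squared norms proves (b). Finally, (c) follows from (a) and $(\opI-\opS)\opR_\alpha=\opI-(1-\alpha)\opS\opR_\alpha$.\qed

\subsection{Proof of Lemma \ref{lem: movement}}

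The update $\btheta^{t+1}=\mW(\btheta^t+\eta\vd^t)$ implies
\begin{align*}
\bdelta^{t+1}=(\mW-\mI)\btheta_\perp^t+\eta\mW\vd^t,\qquad\btheta_\perp^{t+1}=\mQ\btheta_\perp^t+\eta\mQ\vd^t.
\end{align*}
The first relation gives $\tn{\bdelta}\le2\tn{\btheta_\perp}+\eta D$. Since $\btheta_\perp^0=\bzero$, the second says $\btheta_\perp=\eta\opR_{\mQ}\mQ\opS\vd$. Lemma~\ref{lem: series}(a) then gives $\tn{\btheta_\perp}\le\rho\eta D/(1-\rho)$, so $2\tn{\btheta_\perp}+\eta D\le(1+\rho)\eta D/(1-\rho)\le X$.\qed

\subsection{Proof of Lemma \ref{lem: ascent}}

We have $\bbtheta^{t+1}=\bbtheta^t+\eta\bar{\vd}^t$, $\norm{\bar{\vd}^t}^2\le\norm{\vd^t}^2/n$ and $\norm{\vw^t-\bone_n\otimes\nabla V(\bbtheta^t)}\le L\norm{\btheta_\perp^t}$. Smoothness of $V$ therefore gives
\begin{align*}
V(\bbtheta^{t+1})-V(\bbtheta^t)
&\ge\eta\ip{\nabla V(\bbtheta^t)}{\bar{\vd}^t}-\frac{L\eta^2}{2}\norm{\bar{\vd}^t}^2\\
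&\ge\frac{\eta}{2n}\Big(2\ip{\vw^t}{\vd^t}-2L\norm{\btheta_\perp^t}\norm{\vd^t}-L\eta\norm{\vd^t}^2\Big).
\end{align*}
Since $\vd^t=\mH^t\vz^t$, polarization and \eqref{eq: spectrum} give
\begin{align*}
2\ip{\vw^t}{\vd^t}
&=\ip{\vw^t}{\mH^t\vw^t}+\ip{\vd^t}{(\mH^t)^{-1}\vd^t}-\ip{\vz^t-\vw^t}{\mH^t(\vz^t-\vw^t)}\\
&\ge\frac1G\norm{\vw^t}^2+\mu_F\norm{\vd^t}^2-\frac1{\mu_F}\norm{\vz^t-\vw^t}^2.
\end{align*}
Combine the two displays, sum over $t=0,\dots,T$ and take expectations. By the Cauchy--Schwarz inequality,
\begin{align*}
\frac{2\Delta}{\eta}\ge\frac1G\tn{\vw}^2+\mu_FD^2-\frac1{\mu_F}\tn{\vz-\vw}^2-L\big(2\tn{\btheta_\perp}+\eta D\big)D.
\end{align*}
The expression in parentheses is at most $X$ by Lemma~\ref{lem: movement}.\qed

\subsection{Proof of Lemma \ref{lem: error}}

\paragraph{The noise.} Define $\bxi=(\opI-(1-\beta)\opS)(\vv-\vu)$, so that $\vv=\vu+\opR_{1-\beta}\bxi$. By the update of $\vv^t$,
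\begin{align*}
\bxi^0=\vv^0-\vu^0,\qquad
\bxi^t=\beta(\vg^t-\vu^t)+(1-\beta)\big(\vh^t-(\vu^t-\vu^{t-1})\big)\quad(t\ge1).
\end{align*}
Given $\calF_{t-1}$, the blocks $\bxi_1^t,\dots,\bxi_n^t$ are independent, and by Lemma~\ref{lem: regularity} they are centered. Hence $\bxi$ is a martingale difference sequence and $\E\norm{\mPi\bxi^t}^2=\frac1n\E\norm{\sum_i\bxi_i^t}^2=\frac1n\E\norm{\bxi^t}^2$.

By Assumption~\ref{as: variance}, the sequence formed by $\bxi^0$ and the terms $\beta(\vg^t-\vu^t)$ has norm at most $\sigma$. Centering does not increase a second moment, so by Lemma~\ref{lem: regularity} the rest of $\bxi$ has norm at most $\sqrt2\,\Phi\tn{\bdelta}$. Thus
\begin{align}\label{eq: noise}
\tn{\mPi\bxi}=\frac{\tn{\bxi}}{\sqrt n},\qquad\tn{\bxi}\le\sigma+\sqrt2\,\Phi\tn{\bdelta}.
\end{align}

\paragraph{The identity.} As $\vy^0=\vv^{-1}=\bzero$, gradient tracking reads $\vz=\mW(\opS\vz+(\opI-\opS)\vv)$. Applying $\mPi$ gives $(\opI-\opS)\mPi\vz=(\opI-\opS)\mPi\vv$, that is, $\mPi\vz=\mPi\vv$. Applying $\mI-\mPi$ gives $\vz_\perp=\mQ\opS\vz_\perp+\mQ(\opI-\opS)\vv$. Therefore
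\begin{align*}
\vz=\mPi\vv+\opR_{\mQ}\mQ(\opI-\opS)\vv.
\end{align*}
Substitute $\vv=\vu+\opR_{1-\beta}\bxi$. The operators $\opI-\opS$ and $\opR_{1-\beta}$ are polynomials in $\opS$ with scalar coefficients, so they commute with the others, and
\begin{align}\label{eq: identity}
\vz-\vw=(\mPi\vu-\vw)+\opR_{\mQ}\mQ(\opI-\opS)\vu+\opR_{1-\beta}\mPi\bxi+(\opI-\opS)\opR_{1-\beta}\opR_{\mQ}\mQ\bxi.
\end{align}

\paragraph{The four terms.}
\begin{itemize}
\item By smoothness, both $\vw^t$ and $\mPi\vu^t=\mPi\tnablaV(\btheta^t)$ lie within $L\norm{\btheta_\perp^t}$ of $\bone_n\otimes\nabla V(\bbtheta^t)=\mPi\tnablaV(\mPi\btheta^t)$. So the first term has norm at most $2L\tn{\btheta_\perp}$.
\item The sequence $(\opI-\opS)\vu$ is the sum of $(\vu^0,\bzero,\dots,\bzero)$, a martingale difference sequence of norm $\zeta$, and a sequence of norm at most $L\tn{\bdelta}$. By Lemma~\ref{lem: series}(b) and (a), the second term has norm at most $q\zeta+\rho L\tn{\bdelta}/(1-\rho)$.
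\item By Lemma~\ref{lem: series}(b), \eqref{eq: noise} and $1-(1-\beta)^2\ge\beta$, the third term has norm at most $\tn{\bxi}/\sqrt{n\beta}$.
\item By Lemma~\ref{lem: series}(c) and (b), the fourth term has norm at most $2\tn{\opR_{\mQ}\mQ\bxi}\le2q\tn{\bxi}$.
\end{itemize}
Lemma~\ref{lem: movement} bounds both $2\tn{\btheta_\perp}$ and $\tn{\bdelta}$ by $X$. Adding the four estimates and using \eqref{eq: noise}, we find
\begin{align*}
\tn{\vz-\vw}\le q\zeta+\frac{LX}{1-\rho}+\Big(\frac1{\sqrt{n\beta}}+2q\Big)\big(\sigma+\sqrt2\,\Phi X\big)
\le N+\frac{(L+2\sqrt2\,\Phi)X}{m},
\end{align*}
because each of $1/(1-\rho)$, $1/\sqrt{n\beta}$ and $2q$ is at most $1/m$. Finally, $L+2\sqrt2\,\Phi\le3\Lambda$ by the Cauchy--Schwarz inequality.\qed

\section{Conclusions}\label{sec: conclusions}

We have derived the convergence theorem for MDNPG, in a stronger form, from a polarization identity and an exact formula for the error of the tracker. The preconditioner enters only through \eqref{eq: spectrum}, and only in a pathwise inequality. The proof therefore applies without change to any symmetric $\calF_t$-measurable $\mH^t$ that satisfies \eqref{eq: spectrum}, even one computed from the current trajectories. A question that we leave open is whether the factor $(1-\rho)^{-1}$ in the leading term of Corollary~\ref{cor: rate} can be removed for general doubly stochastic $\mW$, as it can without preconditioning \cite{jiang,xinhybrid}.

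\end{document}
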